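\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\textbf{Local dimension as the signature of one matrix: short proofs of the classification bound, contamination law, and detectability threshold}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Mwanza Lubukayi and Kabanga Ntolo estimate the local dimension of a point distribution by counting the eigenvalues above $1/2$ of a normalized, Gaussian-weighted covariance. They determine when this count recovers a structure on a uniform background, and they bound the probability of misclassification. We give short, self-contained proofs of these results. First, the count plus one is the number of positive eigenvalues of a single sum of independent matrices. One elementary tail estimate therefore replaces three Bernstein bounds and the perturbation of a ratio, and the prefactor for $S$ scales drops from $(4d+6)S$ to $2S$. Second, the contamination law is the covariance formula for a mixture of two Gaussians. Third, the odds of the normal eigenvalue are convex in log-scale, so unimodality and the threshold ($16\pi$ for a filament in $\R^3$) require no differentiation.

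\bigskip
\noindent\textbf{Keywords:} spatial point processes; intrinsic dimension; local covariance; law of inertia; concentration.

\section{Introduction}

\subsection{The ratio bottleneck}

A locally weighted covariance is not a sum of independent terms, since both its center and its denominator are random. The classification theorem of Mwanza Lubukayi and Kabanga Ntolo \cite[Theorem 6.6]{MK} is accordingly proved in stages. The mass, the first moment and the second moment each receive a Bernstein bound, the last two in matrix form \cite{Tropp}. The three errors are carried through a rational expression, and Weyl's inequality transfers the result to the spectrum. But the estimator uses only the side of $1/2$ on which each eigenvalue lies. That information is the signature of a quadratic form, which is unchanged by clearing a denominator or completing a square.

\subsection{This paper}

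We use this observation to reprove the classification theorem. We also reprove the population theory that leads up to it, so that all the mathematical results of \cite[Section 6]{MK} are covered. No result of \cite{MK} is assumed.

The model, the estimator and the statements come from \cite{MK}, and the tools are old. Dimension is read from multiscale covariance spectra in \cite{LMR}. Finite-sample bounds for local covariances are derived from matrix concentration in \cite{ALZ,LON}. Storing a mean and a covariance in one matrix of order $d+1$ is familiar from \cite{CO}, and the signature of such a matrix is a case of Haynsworth's inertia formula \cite{Hay}. Andersson \cite{And} clears the denominator of a scalar Gaussian-kernel dimension estimator before applying concentration; our argument is a matrix counterpart. The tail estimate and its proof by the hyperbolic cosine are due to Pinelis \cite{Pin}, and we write out the few lines needed.

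Our contributions are the following proofs.

\begin{enumerate}
\item \textbf{Contamination law} (Theorem 3.1). A two-component mixture gives the covariance on and off the ridge, without the Tweedie--Miyasawa identities.
\item \textbf{Detectability threshold} (Lemma 3.2). One formula displays unimodality and yields the critical contrast. We also correct a misprint in the general expression for that contrast.
\item \textbf{Classification bound} (Theorem 4.2). One identity and one tail estimate give the bound of \cite{MK} with a smaller prefactor. Consistency is proved for the truncated kernel that the estimator uses, whereas \cite{MK} appeals to the untruncated law at that point.
\end{enumerate}

\section{The local moment field}

Fix $x\in\R^d$, a scale $\sigma>0$ and a truncation level $\tau\in(0,\infty]$. For $y\in\R^d$ write
\[
z=\frac{y-x}{\sigma},\qquad k(z)=e^{-\|z\|^2/2}\,\mathbf 1\{\|z\|\le\tau\}.
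\]
Let $\lambda$ be a measure with $0<\int k(z)\,\lambda(dy)<\infty$. Its \emph{local law} is the distribution of $z$ under the probability proportional to $k(z)\lambda(dy)$. We denote the mean of this law by $\nu$ and its covariance by $\Gamma$. The matrix $\Sigma_\sigma(x)$ of \cite{MK} is $\sigma^2\Gamma$.

For a standard Gaussian vector $G$ in $\R^d$, put
\[
C_d=C_d(\tau)=\E\bigl[G_1^2\,\big|\,\|G\|\le\tau\bigr]
=\frac{\Prob(\chi^2_{d+2}\le\tau^2)}{\Prob(\chi^2_d\le\tau^2)},
\]
so that $C_d(\infty)=1$. The \emph{normalized spectrum} $s_1,\dots,s_d$ consists of the eigenvalues of $\Gamma/C_d$, and the \emph{count} is $N(\sigma)=\#\{i:s_i>1/2\}$. We shall use
\begin{equation}\label{eq:C}
dC_d\le\tau^2,\qquad C_d\le C_m\quad(1\le m\le d).
\end{equation}
Indeed, $dC_d=\E[\|G\|^2\mid\|G\|\le\tau]$ is at most $\tau^2$ and increases with $\tau$. Conditioning on the last $d-m$ coordinates of $G$ expresses $C_d(\tau)$ as an average of values $C_m(r)$ with $r\le\tau$, which gives the second inequality.

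For constant intensity the local law does not depend on $\sigma$. Hence $V_\sigma=\operatorname{tr}\Sigma_\sigma$ is proportional to $\sigma^2$, and
\[
\tanh\bigl[\tfrac12\log(V_{\sigma_L}/V_{\sigma_S})\bigr]=\tanh\log(\sigma_L/\sigma_S).
\]
This is the closed-form null of \cite[Theorem 3.1]{MK}, with or without truncation.

\section{Contamination law and detectability threshold}

Let $T$ be an affine subspace of dimension $m$ and codimension $q=d-m\ge1$. The \emph{contamination model} has density
\begin{equation}\label{eq:model}
\rho_b+\frac{\eta}{(2\pi w^2)^{q/2}}\exp\Bigl(-\frac{\operatorname{dist}(y,T)^2}{2w^2}\Bigr),
\qquad \rho_b,\eta,w>0.
\end{equation}
In this section $\tau=\infty$, and
\[
v=w^2+\sigma^2,\qquad c=\frac{\eta}{\rho_b(2\pi v)^{q/2}},\qquad \chi=\frac{\eta}{\rho_bw^q}.
\]

\head{Theorem 3.1 (Contamination law).} At $x\in T$, the $m$ tangential eigenvalues equal $1$ and the $q$ normal eigenvalues equal
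\begin{equation}\label{eq:sN}
s_N(\sigma)=\frac{w^2+\sigma^2/(1+c)}{w^2+\sigma^2}.
\end{equation}
At normal displacement $u$ from $T$, the tangential eigenvalues are still $1$, and the normal ones lie in $[s_N,\ s_N+3\|u\|^2/(8v)]$.

\head{Proof.} Let $P$ be the projection onto the normal directions and $r=\|u\|^2/v$. Multiply each term of \eqref{eq:model} by $k$ and complete the square. The background has local law $\mathcal N(0,I)$, the structure has local law $\mathcal N(-\sigma u/v,\ I-\sigma^2P/v)$, and their masses are in the ratio $1:ce^{-r/2}$. The mixture therefore has covariance
\begin{equation}\label{eq:mix}
\Gamma=I-\beta\,\frac{\sigma^2}{v}P+\beta(1-\beta)\frac{\sigma^2}{v^2}uu^T,
\qquad \beta=\frac{c}{c+e^{r/2}}.
\end{equation}
Setting $u=0$ gives \eqref{eq:sN}. For general $u$, we have $d\beta/dr=-\beta(1-\beta)/2\in[-1/8,0]$, and the last term of \eqref{eq:mix} lies between $0$ and $(r/4)P$. This gives the stated interval. \done

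Without background, $\beta=1$ and the normal eigenvalues are $w^2/v$, as in \cite[Proposition 6.1]{MK}.

\head{Lemma 3.2 (Unimodality and critical contrast).} The function $s_N$ tends to $1$ as $\sigma\to0$ and as $\sigma\to\infty$. It decreases strictly to a unique minimum and then increases strictly. It takes a value below $1/2$ if and only if
\begin{equation}\label{eq:crit}
\chi>\chi_{\rm crit}(q)=\frac{q+2}{2}\left[\frac{4\pi(q+2)}{q}\right]^{q/2}.
\end{equation}
For $\chi=\chi_{\rm crit}(q)$, it touches $1/2$ only at $\sigma^*=w\sqrt{(q+4)/q}$.

\medskip
Appendix A derives this from a formula for $s_N/(1-s_N)$. We obtain $\chi_{\rm crit}(2)=16\pi\approx50.3$ and $\chi_{\rm crit}(1)=3\sqrt{3\pi}\approx9.2$, which are the numerical values in \cite{MK}. Equation (13) of that paper has the prefactor $1/(q+2)$ in place of $(q+2)/2$, and its wall constant is printed as $3\sqrt{12\pi}$. Both are misprints: the criterion in its Appendix A evaluates to \eqref{eq:crit}.

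\head{Corollary 3.3 (Classification window).} Let $x\in T$. If $\chi>\chi_{\rm crit}(q)$, the equation $s_N=1/2$ has exactly two roots $\sigma_-<\sigma_+$. The count is $m$ on $[\sigma_-,\sigma_+]$ and $d$ elsewhere. If $\chi<\chi_{\rm crit}(q)$, the count is $d$ at every scale.

\head{Proof.} By Theorem 3.1, $N=m+q\,\mathbf 1\{s_N>1/2\}$. Apply Lemma 3.2. \done

\section{The finite-sample guarantee}

Now let $\tau<\infty$; the choice in \cite{MK} is $\tau=3$. Fix $x$ and a list of valid scales $\sigma_1<\dots<\sigma_S$. Let $X_1,\dots,X_n$ be i.i.d.\ with law proportional to an arbitrary $\lambda$ as in Section 2. An infinite measure such as \eqref{eq:model} is first restricted to a bounded window containing the ball $B(x,\tau\sigma_S)$. At each scale put
\[
z_j=\frac{X_j-x}{\sigma},\qquad k_j=k(z_j),\qquad W=\sum_jk_j,\qquad \Wb=\E W.
\]
When $W>0$, we write $\hat\nu,\hat\Gamma,\hat N$ for the mean, covariance and count of Section 2 computed from the empirical measure. For leave-one-out evaluation at a sample point, condition on that point and use the other $n-1$.

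\head{Definition 4.1 (The estimator).} Let $\ell$ be the first index with $\hat N(\sigma_\ell)=\hat N(\sigma_{\ell+1})$. Then $\hat m(x)$ is this common value. An undefined value is counted as an error.

\head{Theorem 4.2 (Classification bound and consistency).}

(a) Suppose that the rule of Definition 4.1, applied to the population counts, returns $m$. Let $\Wb_{\min}=\min_\ell\Wb(\sigma_\ell)$ and $\gamma=\min_{i,\ell}|s_i(\sigma_\ell)-\frac12|$. Then
\begin{equation}\label{eq:main}
\Prob\{\hat m(x)\ne m\}\le2S\exp\bigl(-\kappa\,\Wb_{\min}\gamma^2\bigr),
\qquad \kappa=\Bigl(\frac{C_d(\tau)}{12\tau^2}\Bigr)^2.
\end{equation}

(b) In the model \eqref{eq:model}, let $x\in T$, and let the parameters and scales depend on $n$. Suppose that each of the first two valid scales satisfies
\[
\sigma_n/w_n\to\infty,\qquad \rho_b\sigma_n^{q}/\eta_n\to0,\qquad \Wb(\sigma_n)/\log n\to\infty.
\]
Then, almost surely, $\hat m(x)=m$ for all large $n$.

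\medskip
The proof is in Appendix B. For $\tau=3$ we have $\kappa=C_d^2/11664$, which exceeds the constant $\frac38(C_d/80)^2$ recorded in \cite[Appendix B]{MK}. The hypothesis $w_n\to0$ of \cite{MK} is not needed. If one also discards the listed scales at which $W<2$, then \eqref{eq:main} holds with $4S$ in place of $2S$, and (b) is unchanged.

\section{Limitations}

The main saving is in Theorem 4.2. The original proof of the contamination law is already brief once the second-order Tweedie identity is granted. The null level and the Gaussian rigidity theorem take a few lines each in \cite{MK}, and we claim no improvement on them.

The threshold \eqref{eq:crit} concerns the untruncated population count at ridge points of a flat structure. It is not a lower bound for other detection procedures. Theorem 4.2 takes the list of scales as deterministic, and we do not treat curved structures or revisit the experiments of \cite{MK}.

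\section{Conclusion}

The local covariance is a nonlinear function of the sample, but the count is determined by the signature of a matrix that is linear in the empirical measure. Concentration of that one matrix gives the classification bound. At the population level, a Gaussian mixture gives the spectrum, and convexity of its odds gives the window.

\begin{thebibliography}{9}
\bibitem{And} M. Andersson. Concentration bounds for intrinsic dimension estimation using Gaussian kernels. arXiv:2512.04861, 2025.
\bibitem{ALZ} E. Arias-Castro, G. Lerman, and T. Zhang. Spectral clustering based on local PCA. arXiv:1301.2007, 2013.
\bibitem{CO} M. Calvo and J. M. Oller. A distance between multivariate normal distributions based in an embedding into the Siegel group. \emph{Journal of Multivariate Analysis}, 35:223--242, 1990.
\bibitem{Hay} E. V. Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. \emph{Linear Algebra and its Applications}, 1:73--81, 1968.
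\bibitem{LON} U. Lim, H. Oberhauser, and V. Nanda. Tangent space and dimension estimation with the Wasserstein distance. arXiv:2110.06357, 2021.
\bibitem{LMR} A. V. Little, M. Maggioni, and L. Rosasco. Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature. \emph{Applied and Computational Harmonic Analysis}, 43(3):504--567, 2017.
\bibitem{MK} H. Mwanza Lubukayi and M. Kabanga Ntolo. Locally calibrated and mesh-free inference for spatial point distributions: closed-form null, contamination law, and detectability threshold. arXiv:2609.16497, 2026.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.
\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.
\end{thebibliography}

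\appendix

\section{Proof of Lemma 3.2}

Put $t=\sigma^2/w^2$, $p=q/2$ and $a=(2\pi)^p/\chi$, so that $1/c=a(1+t)^p$. By \eqref{eq:sN},
\begin{equation}\label{eq:odds}
\frac{s_N}{1-s_N}=\frac{1+a(1+t)^{p+1}}{t}
=t^{-1}+a\Bigl(t^{-\frac1{p+1}}+t^{\frac p{p+1}}\Bigr)^{p+1}.
\end{equation}
Every nonzero power of $t$ is strictly convex in $\log t$, and raising a positive convex function to the power $p+1$ preserves convexity. So \eqref{eq:odds} is strictly convex in $\log t$, and it tends to infinity at both ends. This gives the limits and the unimodality.

With $y=2/(1+t)\in(0,2)$, the odds are below $1$ exactly when
\[
2^pa<y^p(1-y).
\]
Up to scaling, the right side is the function maximized in \cite{MK}. It is nonpositive for $y\ge1$. For $y<1$, the weighted arithmetic--geometric mean inequality gives $(y/p)^p(1-y)\le(p+1)^{-(p+1)}$, with equality only at $y=p/(p+1)$, that is, at $t=(q+4)/q$. Hence the critical contrast is $(4\pi)^p(p+1)^{p+1}/p^p$, which is \eqref{eq:crit}, and the point of contact is $\sigma^*$. \done

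\section{Proof of Theorem 4.2}

\head{Lemma B.1 (Tail estimate, after Pinelis).} Let $Y_1,\dots,Y_n$ be independent random vectors in a Euclidean space, with $\|Y_j\|\le1$ and $\sum_j\E\|Y_j\|^2\le U$. For $0<\varepsilon\le1$,
\[
\Prob\Bigl\{\Bigl\|\sum_j(Y_j-\E Y_j)\Bigr\|\ge\varepsilon U\Bigr\}\le2e^{-\varepsilon^2U/4}.
\]

\head{Proof.} The Hessian of the smooth function $f(y)=\cosh\|y\|$ has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, both at most $f(y)$. For $\|h\|\le1$ and $r\ge0$ we have $f(y+rh)\le e^rf(y)$. Since $\int_0^1(1-r)e^r\,dr=e-2<1$, Taylor's formula gives
\[
f(y+h)\le(1+\|h\|^2)f(y)+\langle\nabla f(y),h\rangle.
\]
Add the vectors $h_j=\frac\varepsilon2(Y_j-\E Y_j)$ one at a time. The linear terms have mean zero, so $\E f(\sum_jh_j)\le\prod_j(1+\E\|h_j\|^2)\le e^{\varepsilon^2U/4}$. On the event in question, $f(\sum_jh_j)\ge\frac12e^{\varepsilon^2U/2}$. Apply Markov's inequality. \done

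For part (a) we may assume $\gamma>0$. Fix a valid scale and define a symmetric matrix of order $d+1$ by
\[
H=\sum_jk_j\bigl(\xi_j\xi_j^T-\theta J\bigr),\qquad
\xi_j=\begin{pmatrix}\tau\\ z_j-\nu\end{pmatrix},\qquad
J=\begin{pmatrix}0&0\\0&I_d\end{pmatrix},\qquad \theta=\frac{C_d}2.
\]
The summands are independent, because $\nu$ is the population mean.

\head{Step 1 (The count is a signature).} If $W=0$, then $H=0$. If $W>0$, split a mean square into a squared mean and a variance: for $(\alpha,b)\in\R\times\R^d$,
\[
\begin{pmatrix}\alpha\\ b\end{pmatrix}^{\!T}H\begin{pmatrix}\alpha\\ b\end{pmatrix}
=W\Bigl[\bigl(\tau\alpha+b^T(\hat\nu-\nu)\bigr)^2+b^T(\hat\Gamma-\theta I)b\Bigr].
\]
Replacing $\alpha$ by $\tau\alpha+b^T(\hat\nu-\nu)$ is an invertible change of variables. By Sylvester's law of inertia, $H$ has exactly $1+\hat N$ positive eigenvalues.

\head{Step 2 (The signature is stable).} By the definitions of $\nu$ and $\Gamma$,
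\[
\E H=\Wb\begin{pmatrix}\tau^2&0\\0&\Gamma-\theta I\end{pmatrix},
\]
which has $1+N$ positive eigenvalues. The eigenvalues of $\Gamma$ are at distance at least $C_d\gamma$ from $\theta$. They and $\theta$ lie in $[0,\tau^2]$, so also $C_d\gamma\le\tau^2$. Thus every eigenvalue of $\E H$ has modulus at least $\delta=C_d\gamma\Wb$.

Suppose $\|H-\E H\|_F<\delta$, where $\|\cdot\|_F$ is the Frobenius norm. Then $H$ is positive definite on the positive spectral subspace of $\E H$ and negative definite on its orthogonal complement. So $H$ has exactly $1+N$ positive eigenvalues, and Step 1 gives $W>0$ and $\hat N=N$.

\head{Step 3 (One tail estimate).} If $k_j>0$, then $\|z_j-\nu\|\le2\tau$. By \eqref{eq:C}, the $j$-th summand of $H$ has Frobenius norm at most $k_j(5\tau^2+\theta\sqrt d)\le6\tau^2k_j$. Since $k_j^2\le k_j\le1$, Lemma B.1 applies to the summands divided by $6\tau^2$, with $U=\Wb$ and $\varepsilon=C_d\gamma/(6\tau^2)\le1/6$. It gives
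\[
\Prob\{\|H-\E H\|_F\ge\delta\}\le2\exp(-\kappa\Wb\gamma^2).
\]
If $\hat N=N$ at all $S$ scales, then $\hat m(x)=m$. A union bound proves (a).

\head{Step 4 (Consistency).} Consider either of the first two scales. In the coordinate $z$, the measure \eqref{eq:model} divided by $\eta_n\sigma_n^m$ is
\[
\mathrm{Leb}_{T-x}\otimes\mathcal N\Bigl(0,\frac{w_n^2}{\sigma_n^2}I_q\Bigr)
+\frac{\rho_b\sigma_n^q}{\eta_n}\,\mathrm{Leb}_{\R^d}.
\]
The functions $k$, $kz$ and $kzz^T$ are bounded and compactly supported. They are continuous off the sphere $\|z\|=\tau$, which is null for $\mathrm{Leb}_{T-x}$. Write the normal coordinate in the first term as $w_n/\sigma_n$ times a standard Gaussian. Dominated convergence shows that the integrals of the three functions tend to their integrals against $\mathrm{Leb}_{T-x}$.

Hence $\Gamma$ tends to $C_m$ times the projection onto $T-x$ (to $0$ if $m=0$). By \eqref{eq:C}, $m$ of the $s_i$ tend to $C_m/C_d\ge1$, and the others tend to $0$. For large $n$, both scales therefore have count $m$ and margin at least $1/4$. Part (a), applied to these two scales, bounds the error probability by $4\exp(-\kappa\Wb_{\min}/16)$. This is summable in $n$, and the Borel--Cantelli lemma gives (b), as in \cite{MK}. \done

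\head{Remark B.2 (Discarding scales of small mass).} If $\Wb\ge4$, Lemma B.1 with $Y_j=k_j$ and $\varepsilon=1/2$ gives $\Prob\{W<2\}\le2e^{-\Wb/16}$. Since $\kappa\gamma^2\le1/144$, requiring $W\ge2$ at every listed scale at most doubles the right side of \eqref{eq:main}. If $\Wb_{\min}<4$, the doubled bound exceeds $1$ and there is nothing to prove.

\end{document}
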